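# The column measure in the long run: non-existence, equilibria and SingBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Werner and Ruckdeschel describe variable selection by a column measure, which for $L_2$-Boosting is the vector of relative selection frequencies. We ask what becomes of this measure as the number of iterations grows. First, it need not converge. For every step size $\kappa\in(0,1]$ we construct a design with ten columns such that, for almost every response in an open set, the measure oscillates forever between two nearly singular measures. Second, for a fixed generic design and small $\kappa$, the measure forgets almost everything about the response. It ends up within $O(\kappa)$ of one of finitely many equilibrium measures determined by the design. Third, for full column rank, the greedy iterations of SingBoost compensate its singular iterations. Near an equilibrium, no target loss changes the measure by more than $O(\kappa)$ as long as the rate of singular iterations is below the smallest equilibrium mass. This threshold is sharp.

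## 1 Introduction

A simple way to report the importance of a predictor in a Boosting model is to count how often it was selected. Werner and Ruckdeschel [13] regard the relative counts as an empirical *column measure*. Their algorithm SingBoost is meant to change this measure by letting a target loss choose the column in every $M$-th iteration.

The counts depend on the number $m$ of iterations. The fit converges geometrically in $m$, so late iterations hardly affect it. In the column measure, however, a late iteration weighs as much as the first one. This leads to three questions.

***(Q1) Does the column measure converge as $m\to\infty$, at least for almost every response?***

***(Q2) What does it measure in the long run?***

***(Q3) Does SingBoost change it?***

Earlier work on the dynamics of Boosting leaves these questions open. Ehrlinger and Ishwaran [6] describe how $L_2$-Boosting cycles through an active set, with formal results for two active columns. Efron et al. [5] obtain the proportions of steps along the infinitesimal forward stagewise path. Davis, Mallat and Avellaneda [4] study chaos and invariant measures of matching pursuit, which is the case $\kappa=1$. Borodin and Kopecká [2] ask which index sequences a greedy projection method can produce from a suitable starting point. For AdaBoost, Belanich and Ortiz [1] prove convergence of time averages under additional conditions, and Wang [12] recently showed that the weights need not approach a cycle. In his example the relevant frequency still converges, to an irrational number. We know of no earlier example in which the selection frequencies of Boosting diverge with positive probability.

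Section 2 fixes the notation. Section 3 answers (Q1) in the negative. Section 4 introduces equilibrium measures and answers (Q2) for small step sizes. Section 5 treats (Q3). The longer proofs are collected in Section 8.

## 2 Preliminaries

The design $X\in\mathbb R^{n\times p}$ has columns $x_1,\dots,x_p$ of Euclidean norm one, no two of them proportional. They span a space $V$ of dimension $d\ge2$ with unit sphere $S$. If an intercept is fitted, we take the columns to be centered, so that it plays no role.

### 2.1 Boosting

Correlations with the columns depend only on the component of the residual in $V$. So let $r_0\neq0$ be the projection of the response $Y$ onto $V$, and put
$$r_{m+1}=T_{j_m}r_m,\qquad T_j=I-\kappa x_jx_j^T .$$
Iteration $m$ is **greedy** if $j_m$ maximizes $|\langle r_m,x_j\rangle|$. In $L_2$-Boosting all iterations are greedy. Our theorems hold for every way of breaking ties.

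**Definition 2.1.** For an integer $M\ge 2$, an **$M$-run** is a sequence as above in which at most one of any $M$ consecutive iterations is not greedy.

SingBoost with least squares baselearners [13, Sec. 5] produces an $M$-run, whatever the target loss. $L_2$-Boosting is an $M$-run for every $M$.

We write
$$\theta_m=\frac{r_m}{\|r_m\|},\qquad h(\theta)=\max_j|\langle\theta,x_j\rangle|,\qquad h_0=\min_Sh>0 .$$
Since
$$\|r_{m+1}\|^2=\big(1-\kappa(2-\kappa)\langle\theta_m,x_{j_m}\rangle^2\big)\|r_m\|^2, \tag{2.1}$$
no iteration increases $\|r_m\|^2$, and a greedy one multiplies it by at most $1-\kappa h_0^2$. Hence $r_m\to0$ in every $M$-run.

### 2.2 The empirical column measure

Following [13, Sec. 5], we set
$$\hat\nu_m(\{j\})=\frac1m\,\#\{k<m: j_k=j\}.$$
We compare measures in the total variation distance $d_{TV}$. A set of responses is **thin** if it lies in a countable union of proper linear subspaces. Thin sets have Lebesgue measure zero.

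## 3 Non-existence of the limit

**Theorem 3.1 (Oscillating column measure).** *Let $\kappa\in(0,1]$, $\eta>0$ and $n\ge5$. There are a design with ten centered columns and rank four, a nonempty open cone $U\subset\mathbb R^n$ and two disjoint triples $J,J'$ of columns with the following property. For all $Y\in U$ outside a thin set, $L_2$-Boosting with step size $\kappa$ satisfies*
$$\liminf_{m\to\infty}d_{TV}(\hat\nu_m,\mathrm{Unif}(J))\le\eta,\qquad \liminf_{m\to\infty}d_{TV}(\hat\nu_m,\mathrm{Unif}(J'))\le\eta .$$

In [13], singular parts arise between the measures of two different losses. Here a single loss on a single data set produces two nearly singular measures, and the stopping iteration decides which one is reported.

**Remark 3.2 (Probability of divergence).** In a Gaussian linear model with this design, the oscillation has positive probability for every coefficient vector $\beta$. The cone $U$ constructed in the proof meets $V$. If $X\beta\in U$, the probability tends to one as the noise variance tends to zero.

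**Remark 3.3 (Mechanism).** Each triple spans a hyperplane of $V$ and carries a cycle of length three. The cycle attracts quickly within its hyperplane and repels slowly in the remaining direction. Four further columns send a run that has drifted away from one cycle to the other. The longer it has stayed at the first, the closer it lands to the hyperplane of the second, so the sojourn times grow at least geometrically. For flows, this is Bowen's example of divergent time averages (see [8], [11]). The work lies in realizing it by greedy least squares steps.

## 4 Equilibrium measures

The design in Theorem 3.1 depends on $\kappa$. We now fix the design and let $\kappa$ be small.

### 4.1 Holes

We call the vectors $\pm x_j$ **atoms** and denote their convex hull by $K$. For $u\in S$, let $A(u)$ be the set of atoms $a$ with $\langle a,u\rangle=h(u)$. It contains at most one atom per column.

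**Definition 4.1.**

**a)** A direction $u\in S$ is **critical** if $h(u)u\in K$, or equivalently $h(u)u\in\operatorname{conv}A(u)$. It is a **hole** if, in addition, $A(u)$ spans $V$.

**b)** A hole is **regular** if $A(u)=\{s_jx_j:j\in J\}$, with signs $s_j$, is a basis of $V$ and all coefficients in
$$h(u)u=\sum_{j\in J}\nu^u_j\,s_jx_j$$
are positive. The probability measure $\nu^u$, extended by zero outside $J$, is the **equilibrium measure** of $u$. Its smallest positive mass is denoted by $\nu^u_{\min}$.

**c)** The design is **regular** if all its holes are regular.

**Lemma 4.2.**

**a)** *There are finitely many critical directions.*

**b)** *For a regular hole, with $G_J=X_{\cdot,J}^TX_{\cdot,J}$,*
$$\nu_j^u=\frac{s_j(G_J^{-1}s)_j}{s^TG_J^{-1}s}\le\frac12\qquad(j\in J). \tag{4.1}$$

**c)** *If the columns are independent and have densities on the unit sphere of a fixed subspace of dimension at least two, the design is almost surely regular.*

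*Proof.* a) For critical $u$, the vector $h(u)u$ is the point of minimal norm of the face $\operatorname{conv}A(u)$, and $K$ has finitely many faces.

b) Inner products with the $x_i$, $i\in J$, give $G_J(s_j\nu_j^u)_j=h(u)^2s$, which yields the formula. The vectors $s_jx_j-h(u)u$ have the same positive length, and their $\nu^u$-weighted sum vanishes. The triangle inequality gives $\nu_j^u\le1-\nu_j^u$.

c) Almost surely, any $d$ columns are linearly independent, and no $d+1$ atoms from distinct columns lie on an affine hyperplane of $V$. For $|J|=d$, each entry of $G_J^{-1}s$ is a rational function of the columns which is nonzero for orthonormal columns. It is therefore almost surely nonzero. ∎

### 4.2 Small step sizes

**Theorem 4.3 (Long-run column measure).** *For a regular design there are $\kappa_0,C>0$ with the following property. For every $\kappa\le\kappa_0$ and every $Y$ outside a thin set depending on $\kappa$, there is a hole $u$ such that $L_2$-Boosting satisfies*
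$$\limsup_{m\to\infty}d_{TV}(\hat\nu_m,\nu^u)\le C\kappa . \tag{4.2}$$
*Each hole occurs for a nonempty open cone of responses that does not depend on $\kappa$.*

Up to $O(\kappa)$, the response only chooses an entry from a finite list fixed by the design. No column receives more than $1/2+C\kappa$, however strong its effect. If $p=d$, every column receives a positive share for small $\kappa$, however weak its effect. No measure then has a singular part with respect to an accumulation point of $\hat\nu_m$.

**Remark 4.4 (Relation to forward stagewise regression).** The weights (4.1) are the normalized equiangular weights of [5], where they arise for infinitesimal steps along a finite path. Theorem 4.3 lets $m\to\infty$ at a fixed step size, where an approximation over finite time gives no information. It also shows that active sets of deficient rank are transient for almost every response.

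## 5 SingBoost: compensation of the singular iterations

In this section $p=d$ and $G=X^TX$. The target loss controls a fraction $1/M$ of the selections, so one might expect it to move the column measure by an amount of order $1/M$.

**Theorem 5.1 (No change of measure).** *Let $u$ be a regular hole. There are a neighborhood $W$ of $u$ in $S$ and constants $\kappa_0,C>0$ such that (4.2) holds for every $M$-run with*
$$1/M<\nu^u_{\min},\qquad\kappa\le\kappa_0,$$
*for which some $\theta_m$ lies in $W$. In particular, this applies to SingBoost with any target loss.*

On average, each extra selection made by the target loss thus displaces a greedy selection of the same column.

**Remark 5.2 (Sharpness and the ranking loss).** Take the hard ranking loss of [13], evaluated at the updated fit, and suppose that the least squares fit has pairwise distinct entries. Since $r_m\to0$, all candidate updates eventually induce the same ranking. The late singular iterations are then decided by the tie-breaking rule alone. If that rule prefers a column $j$ of mass $\nu^u_{\min}$, then $\liminf_m\hat\nu_m(\{j\})\ge1/M$ for every $\kappa$. So (4.2) fails for small $\kappa$ whenever $1/M>\nu^u_{\min}$.

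Under a version of the positive cone condition of [5], we can name the hole and drop the neighborhood $W$. Let $\hat\beta=G^{-1}X^TY$.

**Theorem 5.3 (Global version).** *Assume that $G^{-1}$ is strictly diagonally dominant. There is a constant $C$ such that for every $b>0$ there are $M_0$ and $\kappa_0>0$ with the following property. If $\min_j|\hat\beta_j|\ge b\|X\hat\beta\|>0$, then every $M$-run with $M\ge M_0$ and $\kappa\le\kappa_0$ satisfies*
$$\limsup_{m\to\infty}d_{TV}(\hat\nu_m,\nu)\le C\kappa,\qquad \nu_j=\frac{|(G^{-1}s)_j|}{s^TG^{-1}s},\quad s=\operatorname{sign}\hat\beta .$$

**Example 5.4.** Let $p=3$, let $\langle x_1,x_2\rangle=\varrho\in(0,1)$, and let $x_3$ be orthogonal to both. If $\hat\beta_1,\hat\beta_2>0$ and $\hat\beta_3\ne0$, then
$$\nu=\frac{(1,\,1,\,1+\varrho)}{3+\varrho}.$$
For small $\kappa$, the third column has the largest long-run mass even if its coefficient is pure noise. For large $M$, no target loss alters this.

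## 6 Outlook

The design of Theorem 3.1 uses exact linear dependencies among its columns. We do not know whether divergence with positive probability can occur for full column rank, or for an open set of designs. Theorem 4.3 bounds the oscillation for regular designs by $O(\kappa)$ but does not exclude it.

For $p>d$, singular iterations can select columns outside the support of $\nu^u$, and Section 5 does not apply. The boundary case $1/M=\nu^u_{\min}$ also remains open.

## 7 Conclusion

The selection frequencies of $L_2$-Boosting can diverge with positive probability at every step size. For a regular design and small steps, they stay close to an equilibrium measure that reflects the geometry of the columns. Under the conditions of Section 5, SingBoost has the same equilibrium for every target loss.

These results concern fixed data and $m\to\infty$, so they do not contradict the assumptions of [13] about growing sample size. They show that a column measure based on counts needs the stopping rule as part of its definition.

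## 8 Technical proofs

### 8.1 Proof of Theorem 3.1

We construct the columns in $\mathbb R^4$ and embed this space isometrically into the centered vectors of $\mathbb R^n$. The construction has a small parameter $\varepsilon>0$. In this subsection, constants depend only on $\kappa$.

**Step 1: a configuration in $\mathbb R^3$.** Put $t=1/10$, $\ell=\sqrt{1-t^2}$ and $H=\sqrt3/2$, so that $0.86<H\ell<0.87$. Let $\sigma(w_1,w_2,w_3)=(w_3,-w_2,w_1)$ and
$$E=(0,\tfrac\ell2,0),\quad P=E+(\tfrac12,-H,0),\quad Q=E+(-\tfrac12,-H,0),\quad E^\pm=E\pm(0,0,t).$$
We use ten directed edges, all of length one. They are the *triangle edges* $(E,P),(P,Q),(Q,E)$, the *exit edges* $(E^\pm,\sigma E)$, and the images of these five under the involution $\sigma$. For an edge $e=(v,v')$ put
$$g_e=v-v',\qquad f_e(w)=\langle g_e,w-v\rangle .$$

For $v\in\{E,P,Q\}$ let $I_v=\{v+(0,0,z):|z|\le t\}$. Let $\Gamma$ be the union of these three segments and their images under $\sigma$. It lies in the ball of radius $0.7$ about the origin. With $y=w_2-\ell/2$, the maxima of $f_e$ on the segments are as follows.

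| $e$ | $f_e$ | $I_E$ | $I_P$ | $I_Q$ | $\sigma I_E$ | $\sigma I_P\cup\sigma I_Q$ |
|---|---|---|---|---|---|---|
| $(E,P)$ | $-\frac{w_1}2+Hy$ | $0$ | $-1$ | $-\frac12$ | $\frac t2-H\ell$ | $\frac t2+\frac34-H\ell$ |
| $(P,Q)$ | $w_1-\frac12$ | $-\frac12$ | $0$ | $-1$ | $t-\frac12$ | $t-\frac12$ |
| $(Q,E)$ | $-\frac{w_1}2-Hy-1$ | $-1$ | $-\frac12$ | $0$ | $\frac t2+H\ell-1$ | $\frac t2+H\ell-\frac74$ |
| $(E^\pm,\sigma E)$ | $\ell y\pm tw_3-t^2$ | $0$ | $-H\ell$ | $-H\ell$ | $-1$ | $\frac t2+H\ell-1$ |

Every entry other than the displayed zeros is negative. For a triangle edge $(v,v')$, the function $f_e$ vanishes on all of $I_v$. The other five edges are covered by $f_{\sigma e}=f_e\circ\sigma$.

**Step 2: the columns.** Write $[w]=(\varepsilon w,1)\in\mathbb R^4$. For $e=(v,v')$ define
$$b_e=\frac{[v]-(1-\varepsilon^2\alpha_e)[v']}{\varepsilon}=(g_e+\varepsilon^2\alpha_ev',\ \varepsilon\alpha_e),\qquad x_e=\frac{b_e}{\|b_e\|}.$$
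We choose $\alpha_e$ so that $\kappa\langle[v],b_e\rangle=\varepsilon\|b_e\|^2$, that is,
$$\kappa\big(\langle v,g_e\rangle+\alpha_e+\varepsilon^2\alpha_e\langle v,v'\rangle\big)=\|g_e+\varepsilon^2\alpha_ev'\|^2+\varepsilon^2\alpha_e^2 .$$
For small $\varepsilon$, the implicit function theorem gives a solution
$$\alpha_e=1/\kappa-\langle v,g_e\rangle+O(\varepsilon^2)\ge1/4,$$
with $\alpha_{\sigma e}=\alpha_e$. The design is therefore symmetric under $\sigma$, and by construction $T_e[v]=(1-\varepsilon^2\alpha_e)[v']$.

The $g_e$ are pairwise non-proportional and span $\mathbb R^3$. The sum of $b_e/\varepsilon$ over the triangle edges tends to a positive multiple of $(0,0,0,1)$. So, for small $\varepsilon$, we have ten admissible columns and rank four.

We say that the run is *at $w$* if the residual is a positive multiple of $[w]$. Uniformly for $\|w\|\le1$,
$$\langle[w],x_e\rangle=\varepsilon\big(1/\kappa+f_e(w)+O(\varepsilon^2)\big). \tag{8.1}$$
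Selecting $e$ moves the run from $w$ to
$$\Phi_e(w)=\frac{w-D\,(g_e+\varepsilon^2\alpha_ev')}{1-\varepsilon^2\alpha_eD},\qquad D=\frac{\kappa\langle[w],b_e\rangle}{\varepsilon\|b_e\|^2}=1+\kappa f_e(w)+O(\varepsilon^2). \tag{8.2}$$
In particular,
$$\Phi_e(v)=v',\qquad\Phi_e'(w)=I-\kappa g_eg_e^T+O(\varepsilon^2). \tag{8.3}$$

**Step 3: the greedy choice.** On $\Gamma$ we have $-2<f_e\le0$. Hence $|1/\kappa+f_e|\le1/\kappa$ there, with equality only where $f_e=0$. By (8.1) and the table, there is $\rho\in(0,t)$ such that, for all small $\varepsilon$:

- within distance $\rho$ of $I_P$, the greedy column is $(P,Q)$;
- within distance $\rho$ of $I_Q$, it is $(Q,E)$;
- within distance $\rho$ of $I_E$, it is $(E,P)$ or one of the two exit edges.

In the last case write $w=E+(\xi,z)$ with $\xi\in\mathbb R^2$. The three competing correlations are positive, and $f_{(E^\pm,\sigma E)}(w)-f_{(E,P)}(w)$ differs from $t(\pm z-t)$ by at most $2\|\xi\|$. Therefore
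$$\begin{aligned}(E,P)\text{ is selected}&\ \Longrightarrow\ |z|\le t+20\|\xi\|+C\varepsilon^2,\\ (E^\pm,\sigma E)\text{ is selected}&\ \Longrightarrow\ \pm z\ge t-20\|\xi\|-C\varepsilon^2 .\end{aligned} \tag{8.4}$$

**Step 4: one sojourn.** Put $\delta=\rho/50$ and call the sequence $(E,P),(P,Q),(Q,E)$ a *round*. For a triangle edge, the third coordinate of $b_e$ is exactly zero. By (8.2), the first two coordinates of $w$ then evolve on their own, and the third is divided by $1-\varepsilon^2\alpha_eD$.

Suppose that $(E,P)$ is selected at $E+(\xi,z)$, within $\rho$ of $I_E$, and that $\|\xi\|\le\delta$. By (8.3) and (8.4), the next three positions are within $21\delta+O(\varepsilon^2)<\rho$ of $I_P$, $I_Q$ and $I_E$, respectively. So a full round takes place. It leads to $E+(R(\xi),\lambda z)$, where
$$\|R(\xi)\|\le q\|\xi\|,\qquad 1+\varepsilon^2/C\le\lambda\le1+C\varepsilon^2, \tag{8.5}$$
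with $q\in(0,1)$ independent of $\varepsilon$. The bound on $\lambda$ holds because $1/2\le D\le3/2$ in each of the three steps. For the other bound, (8.3) shows that $R(0)=0$ and that $R'$ is, up to $O(\varepsilon^2)$, the product of the three planar matrices $I-\kappa g_eg_e^T$. This product has norm less than one, since a vector whose norm it preserves is orthogonal to all three $g_e$.

Let $B=\{E+(\xi,z):\|\xi\|<\delta,\ |z|<\delta\}$.

**Lemma 8.1.** *For small $\varepsilon$, a run at $E+(\xi_0,z_0)\in B$ with $z_0\ne0$ performs a finite number $N$ of rounds and then selects an exit edge. It arrives at $\sigma(E+(\xi',z'))\in\sigma B$, and*
$$N\ge\frac{\log(t/(2|z_0|))}{C\varepsilon^2}\ge\frac1{C\varepsilon^2},\qquad|z'|\le q^N .$$

*Proof.* Let $E+(\xi_i,z_i)$ be the position after $i$ rounds. By (8.5), $\|\xi_i\|\le q^i\delta$ and $|z_i|$ grows geometrically. By (8.4), an exit edge is selected after some number $N$ of rounds, and
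$$|z_N|\ge t-20\delta-C\varepsilon^2\ge t/2 .$$
Since $|z_N|\le|z_0|e^{C\varepsilon^2N}$ and $t/(2\delta)>25$, the bounds on $N$ follow. In particular, $N\ge1$ and $q^{N-1}=O(\varepsilon^2)$.

Apply the first line of (8.4) after $N-1$ rounds and the second after $N$ rounds. Together with (8.5), they show that the exit edge is selected within $O(\varepsilon^2)$ of its initial point. By (8.3), the run arrives within $O(\varepsilon^2)$ of $\sigma E$, hence in $\sigma B$.

For an exit edge, the first coordinate of $b_e$ is exactly zero. By (8.2), the first coordinate $z'$ of the arrival point therefore satisfies $|z'|\le2\|\xi_N\|\le q^N$. ∎

**Step 5: repeated sojourns.** Let $U$ be the set of responses whose run starts in $B$. By symmetry, Lemma 8.1 applies alternately in $B$ and $\sigma B$, unless some sojourn starts with $z_0=0$.

In that case the third or the first coordinate of $T_{j_{m-1}}\cdots T_{j_0}r_0$ vanishes, for one of countably many words $j_0,\dots,j_{m-1}$ made of rounds and exit edges. We check that this is a nontrivial linear condition on $r_0$. This is clear if $m=0$ or $\kappa<1$, because the product is then invertible.

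For $\kappa=1$, consecutive columns in such a word have inner product $-1/2$, $-H\ell$ or $-H\ell\pm t/2$, up to $O(\varepsilon^2)$. They are not orthogonal, so $T_{j_k}$ maps $x_{j_{k-1}}^\perp$ onto $x_{j_k}^\perp$. The product thus has range $x_{j_{m-1}}^\perp$. This is neither of the two coordinate hyperplanes in question, because every column has a nonzero fourth coordinate. Hence the exceptional responses form a thin set.

For any other $Y\in U$, let $N_k$ be the number of rounds in the $k$-th sojourn. Lemma 8.1 gives
$$N_k\ge\frac1{C\varepsilon^2},\qquad N_{k+1}\ge\frac{N_k\log(1/q)-\log(2/t)}{C\varepsilon^2}.$$
Given $\Lambda>1$, we can therefore choose $\varepsilon$ so that $N_{k+1}\ge\Lambda N_k$ for all $k$.

The rounds of the $k$-th sojourn consist of $3N_k$ iterations spread evenly over one triple. They are preceded by at most $4(N_1+\dots+N_{k-1})\le4N_k/(\Lambda-1)$ iterations. At their end, $\hat\nu_m$ is within $4/(3(\Lambda-1))$ of the uniform measure on that triple. The two triples alternate, and a large $\Lambda$ completes the proof. ∎

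### 8.2 Capture by a critical direction

$L_2$-Boosting is a subgradient method [7], and the next lemma is in the spirit of the stability theorem of Josz and Lai [10]. We need a version on the sphere that allows arbitrary singular iterations. Our Lyapunov function is a Moreau envelope, a device used for subgradient methods in [3].

**Lemma 8.2.** *For every design and every $\rho>0$ there are $M_1$ and $\kappa_1>0$ such that, in every $M_1$-run with $\kappa\le\kappa_1$, the directions $\theta_m$ eventually stay within $\rho$ of a single critical direction.*

*Proof.* Let $\pi(v)$ be the point of $K$ nearest to $2v$, and put
$$F(v)=\tfrac14\operatorname{dist}(2v,K)^2 .$$
Its gradient is $2v-\pi(v)$ (see [9]), which is Lipschitz and has norm at most $2$ on the unit ball. For $\theta\in S$, write $\pi=\pi(\theta)$ and $\tau=\langle\pi,\theta\rangle\le h(\theta)$, and define
$$\Psi(\theta)=\|\pi-\tau\theta\|^2+h(\theta)-\tau\in[0,3].$$
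This function is continuous. If it vanishes, then $h(\theta)\theta=\pi\in K$, so $\theta$ is critical.

Let $\kappa\le1/2$. A step from $\theta$ with an atom $a$ and $c=\langle\theta,a\rangle\ge0$ leads to
$$\theta'=\theta-\kappa c(a-c\theta)+O(\kappa^2),\qquad\|\theta'-\theta\|\le2\kappa .$$
Since $a-c\theta\perp\theta$,
$$F(\theta')-F(\theta)=\kappa c\,(\langle\pi,a\rangle-c\tau)+O(\kappa^2).$$
For a greedy step, $c=h(\theta)$. The projection inequality $\langle2\theta-\pi,a-\pi\rangle\le0$ then gives
$$\langle\pi,a\rangle-c\tau\ \ge\ \|\pi\|^2-\tau^2+(2-\tau)(c-\tau)\ \ge\ \Psi(\theta).$$
Any other step lowers $F$ by at most $4\kappa$, and there are at most $L/M+1$ such steps among $L$ consecutive ones. So every $M$-run satisfies, with an absolute constant $C_0$,
$$F(\theta_{m_2})-F(\theta_{m_1})\ge\kappa\sum_{m_1\le m<m_2}\Big(h_0\Psi(\theta_m)-C_0\kappa-\frac{C_0}M\Big)-C_0\kappa . \tag{8.6}$$

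We may assume that distinct critical directions are more than $3\rho$ apart. Let $\mathcal N(\rho)$ be the union of the open $\rho$-balls around them, and let $\psi(\rho)>0$ be the minimum of $\Psi$ on $S\setminus\mathcal N(\rho)$. Put
$$\rho'=\min\{\rho/4,\ h_0\psi(\rho/2)\rho/200\}.$$
Choose $M_1$ and $\kappa_1\le\rho/8$ such that
$$C_0\kappa_1+C_0/M_1\le h_0\psi(\rho')/2,\qquad(C_0+4)\kappa_1\le\rho'.$$
Outside $\mathcal N(\rho')$, each summand in (8.6) is at least $h_0\Psi(\theta_m)/2$. As $F$ is bounded, the run visits $\mathcal N(\rho')$ infinitely often.

Consider two successive visits, at times $m_1-1$ and $m_2$, near critical directions $u$ and $u'$. If the run stays in the $\rho$-ball around $u$ during this period, then $u'=u$. Otherwise at least $\rho/(8\kappa)$ intermediate iterates have distance between $\rho/2$ and $\rho$ from $u$. Then (8.6) gives
$$F(u')-F(u)\ge\frac{h_0\psi(\rho/2)\rho}{16}-C_0\kappa-4\rho'-4\kappa>0 .$$
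There are finitely many critical directions, so this happens only finitely often. ∎

### 8.3 Behavior near a regular hole

**Lemma 8.3.** *Let $u$ be a regular hole and $M=\lfloor1/\nu^u_{\min}\rfloor+1$. There are a neighborhood $W$ of $u$ and $\kappa_2,C>0$ such that, for $\kappa\le\kappa_2$, (4.2) holds for every run of $L_2$-Boosting that visits $W$. If $p=d$, it holds for every $M$-run that visits $W$.*

*Proof.* Constants now depend only on the design. Write $h=h(u)$, index the masses $\nu_a$ by $a\in A(u)$, and put $z_a=a-hu$. These vectors span $u^\perp\cap V$ and satisfy $\sum_a\nu_az_a=0$ with positive weights. Hence there is $c_0>0$ such that, for all $y\in u^\perp\cap V$ and $a\in A(u)$,
$$g(y):=\max_{a'\in A(u)}\langle z_{a'},y\rangle\ge c_0\|y\|,\qquad\langle z_a,y\rangle\ge\Big(1-\frac1{\nu_a}\Big)g(y). \tag{8.7}$$

Near $u$, write $r_m$ as a positive multiple of $u+y_m$ with $y_m\perp u$. If $y_m$ is small, the selected column corresponds to an atom $a_m\in A(u)$. For greedy steps this follows from continuity, and $a_m$ attains the maximum $g(y_m)$. For other steps it follows from $p=d$. With $c=h+\langle z_{a_m},y_m\rangle$,
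$$y_{m+1}=\frac{y_m-\kappa cz_{a_m}}{1-\kappa ch}=y_m-\kappa hz_{a_m}+O(\kappa\|y_m\|+\kappa^2). \tag{8.8}$$

Consider a block of $M$ steps starting at a small $y_m$. Within it, $y_{m+i}=y_m+O(\kappa)$, and at least $M-1$ steps are greedy. By (8.7),
$$\sum_{i<M}\langle z_{a_{m+i}},y_m\rangle\ge\Big(M-\frac1{\nu^u_{\min}}\Big)g(y_m)-O(\kappa).$$
The factor in parentheses is positive. Sum (8.8) over the block and square. The error $O(\kappa\|y_m\|^2)$ is absorbed if $\|y_m\|\le\rho_1$ for a small constant $\rho_1$. We obtain $c_1,C_1>0$ with
$$\|y_{m+M}\|^2\le\|y_m\|^2-c_1\kappa\|y_m\|+C_1\kappa^2 .$$
If $\|y_m\|\ge2C_1\kappa/c_1$, the squared norm drops by at least $C_1\kappa^2$ over the block. Otherwise $\|y_{m+M}\|=O(\kappa)$. Let $W$ be given by $\|y\|<\rho_1$. For small $\kappa$, induction over the blocks shows that a run visiting $W$ satisfies $\|y_m\|=O(\kappa)$ for all large $m$.

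Then (8.8) reads $y_{m+1}-y_m=-\kappa hz_{a_m}+O(\kappa^2)$. Averaging over $m$, the left side telescopes. Every accumulation point $\mu$ of $\hat\nu_m$ is thus carried by the columns of $A(u)$ and satisfies $\sum_a\mu_az_a=O(\kappa)$. Equivalently,
$$\sum_a(\mu_a-\nu_a)\,a=O(\kappa).$$
Since $A(u)$ is a basis, (4.2) follows. ∎

### 8.4 Proofs of Theorems 4.3, 5.1 and 5.3

*Proof of Theorem 4.3.* Choose $\rho$ so small that, within $\rho$ of any critical direction $u$, all greedy atoms belong to $A(u)$. Require also that the $\rho$-ball around each hole lies in its neighborhood $W$. For small $\kappa<1$, Lemma 8.2 keeps the run within $\rho$ of one critical direction $u$ from some time $m_0$ on.

All later increments of the residual lie in $\operatorname{span}A(u)$. Since $r_m\to0$,
$$T_{j_{m_0-1}}\cdots T_{j_0}r_0=r_{m_0}\in\operatorname{span}A(u).$$
The $T_j$ are invertible, and there are countably many words. So if $u$ is not a hole, $Y$ lies in a thin set. If $u$ is a hole, Lemma 8.3 gives (4.2). For the last assertion, take the responses with $\theta_0\in W$. ∎

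*Proof of Theorem 5.1.* An $M$-run with $M>1/\nu^u_{\min}$ is also a $(\lfloor1/\nu^u_{\min}\rfloor+1)$-run, so Lemma 8.3 applies. ∎

*Proof of Theorem 5.3.* Put
$$\gamma=\min_j\Big((G^{-1})_{jj}-\sum_{i\ne j}|(G^{-1})_{ji}|\Big)>0,$$
and let $e(r)=G^{-1}X^Tr$ be the coefficient vector of $r\in V$. For each sign vector $s$ we have $s_j(G^{-1}s)_j\ge\gamma$. Hence the direction $u_s$ of $XG^{-1}s$ is a regular hole with $A(u_s)=\{s_jx_j:j\le p\}$, and its equilibrium measure is the one in the theorem. Diagonal dominance also gives
$$j\text{ is greedy at }\theta\in S\quad\Longrightarrow\quad|e_j(\theta)|\ge\gamma h_0 . \tag{8.9}$$

We may assume $b\le\gamma h_0$. Let $\kappa\le\min\{b/4,1/2\}$ and $(M-1)h_0^2b\ge4$. Take $s=\operatorname{sign}\hat\beta$, fix $j$ and put $\zeta_m=s_je_j(\theta_m)$, so that $\zeta_0\ge b$. As long as $\zeta_m\ge b/2$, (2.1) yields two facts:

- Every step satisfies $\zeta_{m+1}\ge\zeta_m-\kappa$.
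- A greedy step with $\zeta_m<b$ does not select $j$, by (8.9). Hence $\zeta_{m+1}\ge\zeta_m(1-\kappa h_0^2)^{-1/2}\ge\zeta_m+\kappa h_0^2b/4$.

A maximal stretch of times with $\zeta_m<b$ thus starts at a value of at least $b-\kappa$. Within it, each non-greedy step loses at most $\kappa$, and the next $M-1$ steps regain this amount unless the stretch ends first. By induction, $\zeta_m\ge b-2\kappa\ge b/2$ for all $m$.

Choose $\rho$ so small that every $e_j$ varies by less than $b/2$ over a distance $\rho$, and that the $\rho$-ball around each $u_s$ lies in its neighborhood $W$. For large $M$ and small $\kappa$, Lemma 8.2 provides a critical direction $u$ with $s_je_j(u)>0$ for all $j$. Since $h(u)u\in\operatorname{conv}A(u)$, this forces $A(u)=\{s_jx_j:j\le p\}$, that is, $u=u_s$. Lemma 8.3 gives the claim, with a constant $C$ that does not depend on $b$. ∎

## References

[1] J. Belanich and L. E. Ortiz. On the convergence properties of Optimal AdaBoost. arXiv:1212.1108.

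[2] P. A. Borodin and E. Kopecká. Alternating projections, remotest projections, and greedy approximation. arXiv:1911.06176.

[3] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.

[4] G. Davis, S. Mallat and M. Avellaneda. Adaptive greedy approximations. *Constr. Approx.* 13, 1997.

[5] B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Ann. Statist.* 32, 2004.

[6] J. Ehrlinger and H. Ishwaran. Characterizing $L_2$Boosting. *Ann. Statist.* 40, 2012.

[7] R. M. Freund, P. Grigas and R. Mazumder. A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* 45, 2017.

[8] A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM J. Appl. Math.* 52, 1992.

[9] J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis.* Springer, 2001.

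[10] C. Josz and L. Lai. Global stability of first-order methods for coercive tame functions. arXiv:2308.00899.

[11] F. Takens. Heteroclinic attractors: time averages and moduli of topological conjugacy. *Bol. Soc. Brasil. Mat.* 25, 1994.

[12] E. Y. Wang. Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055.

[13] T. Werner and P. Ruckdeschel. The column measure and Gradient-Free Gradient Boosting. arXiv:1909.10960.
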